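\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\erf}{erf}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Exact representation and uniqueness for infinite error function neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error function neural network operators reproduce constants, but they miss the function $x$ by a small periodic term. We ask whether other weights, thresholds and coefficients can remove this term exactly, and how many neurons that takes. Let $\nu(r)$ count the neurons centred in $[-r,r]$. If $\int^\infty r\,dr/\nu(r)=\infty$, then under a mild convergence condition the neurons are linearly independent, whatever their weights, and no network equals a nonconstant polynomial. The integral test is exact. Every bound on $\nu$ with a convergent integral leaves room for a network equal to $x$, for a nontrivial null network, and for an exact partition of unity by Gaussians. Any centres that are unbounded in both directions and have square summable gaps will serve. As an application we obtain positive error function operators with a second order Jackson inequality.
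\end{abstract}

\section{Introduction}

Continuing the quantitative theory of \cite{A97} and \cite{CC}, Anastassiou \cite{A14} studied neural network operators generated by the density
\[
\chi(x)=\tfrac14\bigl(\erf(x+1)-\erf(x-1)\bigr).
\]
His Jackson inequalities rest on the identity $\sum_k\chi(x-k)=1$, which holds because each neuron occurs twice with opposite signs. The next identity that one would like, $\sum_k k\chi(x-k)=x$, fails by about $1.6\cdot10^{-5}$. Are there identities among error function neurons other than those that cancel term by term? In particular, can a network with finitely many neurons in each bounded interval be equal to $x$? After differentiation, this asks whether Gaussians of varying widths can add up to a constant.

Finitely many distinct Gaussians are linearly independent, see Teicher \cite{Te} and K\r{u}rkov\'a and Kainen \cite{KK}. For general mixing measures the heat equation destroys uniqueness, see Le, Bariletto, Rinaldo and Ho \cite{LBRH}. Bruni and Koch \cite{BK} proved uniqueness for certain continuous mixtures, and Nguyen and Nguyen \cite{NN} study cancellation for finite measures on compact parameter sets. In our problem the centres go to infinity, the coefficients need not decay, and there need not be a narrowest Gaussian. Approximate partitions of unity by Gaussians are a theme of Maz'ya and Schmidt \cite{MS}. In control theory, impulses on a lattice give approximate null controllability of the heat equation \cite{WWZ}. We know of no earlier density criterion for exact identities among Gaussians of varying widths.

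We find such a criterion here. Let $\nu(r)$ be the number of neurons centred in $[-r,r]$. If
\[
\int_1^\infty\frac{r\,dr}{1+\nu(r)}=\infty ,
\]
then all identities are trivial and no nonconstant polynomial is a network (Theorem \ref{tA} and Corollary \ref{cA}). No separation of the centres and no bound on the weights is assumed. In the other direction, let the centres run from $-\infty$ to $\infty$ with
\[
\sum_j(x_{j+1}-x_j)^2<\infty .
\]
Then one choice of weights, all as close to $1$ as we please, represents $x$ and many other functions exactly (Theorem \ref{tB}). The two results meet, so the integral test is necessary and sufficient (Theorem \ref{tC}). For example, the centres $\pm\sqrt j\,(\log j)^{-\gamma}$ carry a network equal to $x$ if and only if $\gamma>\frac12$.

The integral has the form of T\"acklind's condition for the forward Cauchy problem \cite{Ta}, with the number of neurons in place of the logarithm of the growth of the solution. Our chain of time steps imitates the proof of that theorem, as presented in \cite{Gr}. The main new tool is Lemma \ref{lkey}, which carries smallness backward in time across $n$ arbitrary point sources. Its proof uses Sturm's principle on zeros, see \cite{An}, and the observation of Kalai, Moitra and Valiant \cite{KMV} that a narrow Gaussian adds at most two zeros. Our construction alternates control of low frequencies with decay of high ones, as in the method of Lebeau and Robbiano \cite{LR}.

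All our networks have one input and one hidden layer. We write the neuron $\erf(ax+b)$ as $\erf(a(x-x_0))$ and call $a$ its weight and $x_0=-b/a$ its centre. Since $\erf$ is odd, we take $a>0$.

\section{Basics}

The heat kernel is
\[
G_s(x)=(4\pi s)^{-1/2}e^{-x^2/(4s)}\quad(s>0),\qquad G_s=0\quad(s\le0).
\]
We have $G_s*G_t=G_{s+t}$ for $s,t>0$, and
\[
\frac{d}{dx}\erf(ax)=2G_s(x),\qquad s=\frac1{4a^2}.
\]

\begin{definition}
An \emph{architecture} is a countable family of distinct pairs $(a_j,x_j)\in(0,\infty)\times\R$ such that $\nu(r)=\#\{j:|x_j|\le r\}$ is finite for every $r$. We always put $s_j=1/(4a_j^2)$. The architecture is \emph{sparse} if
\begin{equation}\label{sparse}
\int_1^\infty\frac{r\,dr}{1+\nu(r)}=\infty .
\end{equation}
\end{definition}

\begin{definition}
Real coefficients $c_j$ are \emph{admissible} if, for some $\sigma>0$,
\begin{equation}\label{adm}
\int_\R G_\sigma(x)\sum_j|c_j|G_{s_j}(x-x_j)\,dx=\sum_j|c_j|G_{s_j+\sigma}(x_j)<\infty .
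\end{equation}
A \emph{network} is a function
\begin{equation}\label{net}
N(x)=c+\frac12\sum_jc_j\bigl[\erf(a_j(x-x_j))+\erf(a_jx_j)\bigr]
\end{equation}
with $c\in\R$ and admissible $c_j$.
\end{definition}

The constants in (\ref{net}) make each term vanish at $0$. By (\ref{adm}) the series converges absolutely and locally uniformly, and
\[
N'(x)=\sum_jc_jG_{s_j}(x-x_j)\quad\text{in }L^1_{\rm loc}(\R).
\]
Condition (\ref{adm}) persists when $\sigma$ is decreased, so the admissible sequences form a linear space.

By a \emph{Gaussian partition of unity} on an architecture we mean an identity $\sum_jc_jG_{s_j}(x-x_j)=1$, $x\in\R$, with all $c_j\ge0$. Its coefficients are automatically admissible, and they give a network equal to $x$.

\begin{remark}\label{rB}
Let $f$ be uniformly continuous. The operator $B_nf(x)=\sum_kf(k/n)\chi(nx-k)$ of \cite{A14} produces the network with
\[
a_k=n,\qquad x_k=\frac kn,\qquad c_k=\frac12\Bigl[f\Bigl(\frac{k+1}n\Bigr)-f\Bigl(\frac{k-1}n\Bigr)\Bigr].
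\]
This architecture is sparse. For $f(x)=x$, Poisson summation of the derivative gives
\[
B_nf(x)-x=\frac1{\pi n}\sum_{m=1}^\infty\frac{e^{-\pi^2m^2}}{m}\sin(2\pi mnx).
\]
\end{remark}

Sparseness can be read off a series.

\begin{lemma}\label{lseries}
Let $r_1\le r_2\le\cdots$ be the numbers $|x_j|$ of an infinite architecture. It is sparse if and only if $\sum_j(r_j/j)^2=\infty$.
\end{lemma}

\begin{proof}
We have $(1+\nu(r))^{-1}=\sum_{j:\,r_j>r}\frac1{j(j+1)}$. Hence
\[
\int_0^\infty\frac{r\,dr}{1+\nu(r)}=\frac12\sum_j\frac{r_j^2}{j(j+1)}.\qedhere
\]
\end{proof}

\begin{definition}
A strictly increasing sequence $X=(x_j)_{j\in\mathbb Z}$ with $x_j\to\pm\infty$ as $j\to\pm\infty$ is \emph{fine} if
\[
\Gamma(X):=\sum_j(x_{j+1}-x_j)^2<\infty .
\]
\end{definition}

\begin{lemma}\label{lfine}
Let $\nu_0:[0,\infty)\to[0,\infty)$ be nondecreasing, and suppose that $\int_1^\infty r\,dr/(1+\nu_0(r))<\infty$. Then some fine $X$ satisfies $\#(X\cap[-r,r])\le\nu_0(r)$ for all $r\ge0$.
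\end{lemma}

\begin{proof}
By monotonicity, $p_k=4^k/\nu_0(2^k)$ is defined for large $k$ and is summable. So is $q_k=\sum_{i\ge k}2^{k-i}p_i$. Put $m_k=\lfloor4^{k-1}/q_k\rfloor$, and choose $k_0$ with $m_k\ge1$ for $k\ge k_0$. Let $X$ consist of the points
\[
\pm2^k(1+l/m_k),\qquad 0\le l<m_k,\quad k\ge k_0 .
\]
Then $\Gamma(X)=4^{k_0+1}+2\sum4^k/m_k\le4^{k_0+1}+16\sum q_k<\infty$. If $r<2^{k_0}$, no point lies in $[-r,r]$. If $2^i\le r<2^{i+1}$ with $i\ge k_0$, the number of such points is at most
\[
2\sum_{k_0\le k\le i}\frac{4^{k-1}}{2^{k-i}p_i}\le\frac{4^i}{p_i}=\nu_0(2^i)\le\nu_0(r).\qedhere
\]
\end{proof}

\section{Uniqueness of Sparse Neural Networks}

We regard each neuron as a point source for the heat equation. The first lemma treats finitely many sources. Its constants do not depend on where the sources lie or how close together they are.

\begin{lemma}\label{lkey}
Let $n\ge0$ and $L\ge10^4(n+1)$. Let
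\[
v(x,t)=(G_{t-1}*g)(x)+\sum_{j=1}^nd_jG_{t-\tau_j}(x-y_j),\qquad t>1,
\]
where all data are real, $\tau_j\in[1,4)$ and $\|g\|_1+\sum|d_j|\le1$. If $\|v(\cdot,4)\|_1\le e^{-6L}$, then $\|v(\cdot,t)\|_\infty\le e^{-L/4}$ for some $t\in[3,\frac72]$.
\end{lemma}

\begin{proof}
We may assume that the pairs $(y_j,\tau_j)$ are distinct and that $d_j\ne0$.

\emph{Step 1: a map with nonnegative Jacobian.} Choose $t_0\in(1,2)$ at distance at least $1/(2n+2)$ from $1$ and from every $\tau_j$. For $0<s\le1$ we have $\|G_s\|_\infty+\|G_s'\|_\infty\le1/s$. Hence $|v|+|v_x|$ is at most $2n+2$ at time $t_0$, and at most $e^{-6L}$ at time $5$.

For $\omega\in\{\sqrt L,\sqrt{2L}\}$ put
\[
\zeta(x,t)=e^{\omega^2t-i\omega x}\Bigl(v-\frac i\omega v_x\Bigr),\qquad q=v_{xx}+\omega^2v,\qquad B=(2n+2)e^{2\omega^2}.
\]
Since $3\omega^2\le6L$, we have $|\zeta|\le B$ at both times $t_0$ and $5$. On the open set $D=\R\times\bigl((t_0,5)\setminus\{\tau_1,\dots,\tau_n\}\bigr)$ the heat equation gives
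\[
\zeta_x=-\frac i\omega e^{\omega^2t-i\omega x}q,\qquad
\zeta_t=e^{\omega^2t-i\omega x}\Bigl(q-\frac i\omega q_x\Bigr).
\]
The Jacobian of $\zeta:D\to\mathbb C$ is therefore
\begin{equation}\label{jac}
\operatorname{Im}(\overline{\zeta_x}\,\zeta_t)=e^{2\omega^2t}q^2/\omega .
\end{equation}

\emph{Step 2: almost every $z$ with $|z|>B$ has at most $n$ preimages in $D$.} Put
\[
w(x,t)=e^{-\omega^2t}\operatorname{Re}(ze^{i\omega x}),\qquad F=v-w .
\]
Then $F_t=F_{xx}$ in $D$, and
\[
F-\frac i\omega F_x=e^{-\omega^2t+i\omega x}(\zeta-z).
\]
So $\zeta=z$ exactly at the multiple zeros of $F(\cdot,t)$, and at such a point $F_{xx}=q$.

By Sard's theorem we may assume that $z$ is a regular value of $\zeta|_D$. After discarding finitely many smooth curves and lines in the $z$-plane, we may also assume that for each $\tau_j>t_0$ the zeros of $F(\cdot,\tau_j)$ are simple and $F(y_j,\tau_j)\ne0$. Here $F(\cdot,\tau_j)$ is the limit from earlier times, because $G_0=0$.

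As $|x|\to\infty$, $\zeta$ tends to $0$ uniformly for $t\in[t_0,5]$. Choose a compact interval $I$, with all $y_j$ in its interior, such that $|\zeta|<|z|$ outside that interior and $ze^{i\omega x}=|z|$ at both endpoints. At the endpoints $|v|<w$ for all $t\in[t_0,5]$. Let $Z(t)$ be the number of zeros of $F(\cdot,t)$ in $I$. We make three observations.

(a) $Z(t_0)=Z(5)$. At either time $|\lambda\zeta|<|z|$ for $0\le\lambda\le1$. Thus $\lambda v-w$ has only simple zeros and none at the endpoints of $I$. Their number is independent of $\lambda$, and for $\lambda=0$ it is independent of time.

(b) Between source times, $Z$ drops by two for each preimage of $z$ that is passed, and is otherwise constant. Indeed, simple zeros persist, and the preimages are isolated in $D$. At a preimage $(x',t')$ we have $F_x=0$ and, by (\ref{jac}), $F_t=F_{xx}\ne0$. The zero set of $F$ near this point is thus a smooth curve $t=t'-\frac12(x-x')^2+O(|x-x'|^3)$, on which two zeros merge and disappear.

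(c) If $m$ sources have the time $\tau>t_0$, then $Z(\tau+\varepsilon)\le Z(\tau)+2m$ for all small $\varepsilon>0$. To see this, surround their positions by disjoint closed intervals in $I$ on which $F(\cdot,\tau)\ne0$. Outside these intervals $F(\cdot,\tau+\varepsilon)\to F(\cdot,\tau)$ in $C^1$, so there are exactly $Z(\tau)$ zeros there for small $\varepsilon$. On the interval around $y_j$,
\[
F(x,\tau+\varepsilon)=F_\varepsilon(x)+d_jG_\varepsilon(x-y_j),\qquad F_\varepsilon\to F(\cdot,\tau)\text{ in }C^2 .
\]
Every zero there solves
\[
\log|F_\varepsilon(x)|+\frac{(x-y_j)^2}{4\varepsilon}=\log\frac{|d_j|}{\sqrt{4\pi\varepsilon}} .
\]
The left side is strictly convex for small $\varepsilon$, so there are at most two solutions.

By (a), (b) and (c), twice the number of preimages is at most $2n$.

\emph{Step 3: an integral estimate.} Put $\rho=(v^2+v_x^2/L)^{1/2}$ and
\[
E=\bigl\{(x,t)\in D:\ 3\le t\le\tfrac72,\ e^{-L/2}<\rho<e^{-L/4}\bigr\}.
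\]
For both values of $\omega$ we have $\rho/\sqrt2\le e^{-\omega^2t}|\zeta|\le\rho$. Since $e^{L/2}>\sqrt2\,(2n+2)$, it follows that $B<|\zeta|<e^{7L}$ on $E$. The area formula, (\ref{jac}) and Step 2 give
\[
\iint_E\frac{q^2}{\omega\rho^2}\,dx\,dt
\le\iint_E\frac{\operatorname{Im}(\overline{\zeta_x}\zeta_t)}{|\zeta|^2}\,dx\,dt
\le2\pi n\int_B^{e^{7L}}\frac{dr}{r}\le14\pi nL .
\]
Let $y=\sqrt L\,x$ and $p_k=(v_{yy}+kv)/\rho$ for $k=1,2$. Adding the estimates for the two values of $\omega$, we get
\begin{equation}\label{energy}
\iint_E(p_1^2+p_2^2)\,dy\,dt\le14\pi(1+\sqrt2)n\le110n .
\end{equation}

\emph{Step 4: the cost of a large value.} Let $t\in[3,\frac72]$ be different from all $\tau_j$, and suppose that $\|v(\cdot,t)\|_\infty>e^{-L/4}$. Since $\rho$ vanishes at infinity, the slice of $E$ at time $t$ contains a bounded open $y$-interval $J$ at whose endpoints $\rho$ equals $e^{-L/2}$ and $e^{-L/4}$. On $J$ write $v-iv_y=\rho e^{i\theta}$. Then
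\[
(\log\rho)_y=-p_1\sin\theta,\qquad\theta_y=1-p_1\cos\theta,\qquad\cos\theta=p_2-p_1 ,
\]
and consequently
\[
1=2\cos^2\theta-p_1\cos\theta\cos2\theta-(\sin\theta\cos\theta)_y .
\]
Put $P=\int_J(p_1^2+p_2^2)\,dy$. Integration of the last identity gives $|J|\le1+6P$. Hence
\[
\frac L4\le\int_J|p_1|\,dy\le\frac{|J|+P}2\le\frac{1+7P}2 ,
\]
so $P\ge L/28$. If the lemma were false, this would hold for almost every $t\in[3,\frac72]$. Then (\ref{energy}) would give $L\le6160n$, a contradiction.
\end{proof}

We now attach a solution of the heat equation to an infinite network.

\begin{remark}\label{rpot}
Fix a network $N$, a number $S>0$ and a real function $g$. Let $\sigma>0$ be such that (\ref{adm}) holds and $\int|g|G_{S+\sigma}<\infty$. On the $(y,t')$-plane consider
\[
\mu=\sum_jc_j\delta_{(x_j,-s_j)}-g(y)\,dy\otimes\delta_{-S},\qquad
u(x,t)=\int G_{t-t'}(x-y)\,d\mu(y,t').
\]
Then $u(\cdot,0)=N'-G_S*g$ almost everywhere. By the semigroup law,
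\begin{equation}\label{apriori}
\int_\R|u(x,t)|G_{\sigma-t}(x)\,dx\le A:=\int G_{\sigma-t'}(y)\,d|\mu|<\infty,\qquad t\le0 .
\end{equation}

For $a,b>0$, the inequality $\frac{y^2}{a+b}\le\frac{(x-y)^2}{a+b/2}+\frac{2x^2}b$ gives
\[
\frac{G_a(x-y)}{G_{a+b}(y)}\le\Bigl(1+\frac ba\Bigr)^{1/2}\exp\Bigl(\frac{x^2}{2b}-\frac{b(x-y)^2}{4a(2a+b)}\Bigr).
\]
Take $a=t-t'$ and $b=\sigma-t$, where $-S<t<0$. The right side is bounded as long as $x$ is bounded and $a+|x-y|$ stays away from $0$. By dominated convergence, $u$ is continuous in the strip $-S<t<0$ except at the isolated points $(x_j,-s_j)$. Near such a point, $u-c_jG_{t+s_j}(x-x_j)$ is bounded.
\end{remark}

The next lemma is a local form of Lemma \ref{lkey}. Only the neurons centred in $[-R,R]$ are counted.

\begin{lemma}\label{lstep}
In the setting of Remark \ref{rpot} there is $M_0=M_0(A,\sigma,S)$ with the following property. Let
\[
R\ge1,\qquad M\ge M_0(1+\nu(R)),\qquad T:=R^2/M\le\min(1,\sigma/2),
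\]
and let $-S+T<t_1\le0$. If $\int_{|x|\le R}|u(x,t_1)|\,dx\le e^{-M}$, then there is $t_2$ such that
\[
\frac T{28}\le t_1-t_2\le\frac T{12},\qquad\int_{|x|\le R/20}|u(x,t_2)|\,dx\le e^{-M/400}.
\]
\end{lemma}

\begin{proof}
Constants $C$ depend only on $A,\sigma,S$. Put $t_*=t_1+T/4$. For $t\le t_1$ write $u=u_0+u_1+u_2$, where the three terms come from the restrictions of $\mu$ to
\[
\{t'<t_*-T\},\qquad\{t_*-T\le t'<t_1,\ |y|\le R\},\qquad\{t_*-T\le t'<t_1,\ |y|>R\}.
\]
Since $t_*-T>-S$, the second restriction consists of at most $\nu(R)$ atoms.

For $t'\le t_1$ we have $t_*-t'\ge T/4\ge1/(4M)$. Thus
\[
\frac{G_{t_*-t'}(y)}{G_{\sigma-t'}(y)}
=\Bigl(1+\frac{\sigma-t_*}{t_*-t'}\Bigr)^{1/2}
\exp\Bigl(\frac{y^2}{4(\sigma-t')}-\frac{y^2}{4(t_*-t')}\Bigr)\le C\sqrt M .
\]
If also $t'\ge t_*-T$ and $|y|>R$, the exponential is at most $e^{-M/8}$, because $T\le\sigma/2$. Together with (\ref{apriori}), this shows that a suitable $V=C\sqrt M$ satisfies
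\begin{gather}
\int_{t'<t_1}G_{t_*-t'}(y)\,d|\mu|\le V,\label{e1}\\
\int_\R|u_2(x,t)|G_{t_*-t}(x)\,dx\le Ve^{-M/8}\qquad(t\le t_1),\label{e2}\\
\int_\R|(u_0+u_1)(x,t_1)|G_{t_*-t_1}(x)\,dx\le Ve^{-M/8}.\label{e3}
\end{gather}
For (\ref{e3}) we write $u_0+u_1=u-u_2$, and estimate $u$ by the hypothesis on $|x|\le R$ and by (\ref{apriori}) on $|x|>R$.

We next use the Appell transformation, see \cite{Wi}. Substitute
\[
x=\frac{\sqrt T\,\xi}\tau,\qquad t=t_*-\frac T\tau,\qquad
y=\frac{\sqrt T\,\xi'}{\tau'},\qquad t'=t_*-\frac T{\tau'} .
\]
Completing the square gives
\[
G_\tau(\xi)G_{t-t'}(x-y)=G_{t_*-t'}(y)G_{\tau-\tau'}(\xi-\xi'),\qquad
G_\tau(\xi)\,d\xi=G_{t_*-t}(x)\,dx .
\]
The sources of $u_0$ have $0<\tau'<1$, and those of $u_1$ have $1\le\tau'<4$. By (\ref{e1}), the function
\[
v(\xi,\tau)=V^{-1}G_\tau(\xi)\,(u_0+u_1)(x,t),\qquad1<\tau\le4,
\]
has the form required in Lemma \ref{lkey}, with $n\le\nu(R)$. By (\ref{e3}) that lemma applies with $L=M/48$, provided $M_0\ge48\cdot10^4$. It yields $\tau\in[3,\frac72]$ with $\|v(\cdot,\tau)\|_\infty\le e^{-M/192}$.

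Put $t_2=t_*-T/\tau$, so that $T/28\le t_1-t_2\le T/12$. If $|x|\le R/20$, then $|\xi|\le\sqrt M/2$ and $G_{T/\tau}(x)\ge\frac13e^{-M/400}$. With (\ref{e2}) we obtain
\[
\int_{|x|\le R/20}|u(x,t_2)|\,dx\le3Ve^{M/400}\bigl(\sqrt M\,e^{-M/192}+e^{-M/8}\bigr).
\]
Since $\frac1{192}>\frac2{400}$, this is at most $e^{-M/400}$ when $M_0$ is large.
\end{proof}

Sparseness supplies scales along which Lemma \ref{lstep} can be repeated for an unlimited total time.

\begin{lemma}\label{lscales}
For a sparse architecture there are $R_k\ge1$ and $M_k>0$ such that, with $T_k=R_k^2/M_k$,
\[
R_{k+1}\ge20R_k,\quad M_{k+1}\ge400M_k,\quad\frac{1+\nu(R_k)}{M_k}\to0,\quad T_k\to0,\quad\sum_kT_k=\infty .
\]
\end{lemma}

\begin{proof}
Put $m(r)=\max(1+\nu(r),r^2)$. Then $\int_1^\infty r\,dr/m(r)=\infty$. Indeed, either $m=1+\nu$ for large $r$, or there are arbitrarily large $R$ with $m(R)=R^2$, and then each $[R/2,R]$ contributes at least $\frac38$. It follows that $\sum_i400^i/m(20^i)=\infty$.

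Group the indices $i\ge0$ according to the integer $l$ with $400^l\le m(20^i)<400^{l+1}$. Each group is finite, and its sum is at most $800$ times its last term. Keep only the last indices of the groups with $l$ even, or of those with $l$ odd, choosing a parity for which the series still diverges. Let $R_1<R_2<\cdots$ be the corresponding radii $20^i$. Then $m(R_{k+1})\ge400m(R_k)$, and
\[
H_k=\sum_{i\le k}R_i^2/m(R_i)\to\infty .
\]
Take $M_k=H_km(R_k)$. Then $T_k=(H_k-H_{k-1})/H_k\le1/H_k$, and $\sum T_k=\infty$ by the Abel--Dini theorem.
\end{proof}

We can now prove the uniqueness theorem. It says that the steep neurons of a sparse network cannot cancel one another.

\begin{theorem}\label{tA}
Let $N$ be a network on a sparse architecture, and let $S>0$. Suppose that $N'=G_S*g$ almost everywhere, where $g$ is real and $\int|g|G_{S+\sigma}<\infty$ for some $\sigma>0$. Then $c_j=0$ whenever $s_j<S$.
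\end{theorem}

\begin{proof}
Decrease $\sigma$ so that (\ref{adm}) holds as well, and let $u$ be as in Remark \ref{rpot}. Then $u(\cdot,0)=0$ almost everywhere. Fix $t\in(-S,0)$ and take the scales of Lemma \ref{lscales}.

Let $l$ be so large that for $k\ge l$ the pair $(R_k,M_k)$ meets the conditions of Lemma \ref{lstep} and $T_k<t+S$. Choose $m>l$ with $\sum_{k=l+1}^mT_k>28S$. The estimate
\begin{equation}\label{ind}
\int_{|x|\le R_k}|u(x,t_k)|\,dx\le e^{-M_k}
\end{equation}
holds for $k=m$ with $t_m=0$. Suppose that it holds for some $k>l$ and that $t_k>t$. Then Lemma \ref{lstep} gives (\ref{ind}) for $k-1$, with $T_k/28\le t_k-t_{k-1}\le T_k/12$.

By the choice of $m$, this descent reaches a time $t_k\le t$ with $k\ge l$. Call the first such time $t^{(l)}$. Then
\[
|t^{(l)}-t|\le\sup_{k>l}T_k,\qquad\int_{|x|\le R_l}|u(x,t^{(l)})|\,dx\le e^{-M_l}.
\]
Let $l\to\infty$. Continuity of $u$ off the sources and Fatou's lemma give $u(\cdot,t)=0$ almost everywhere. Since $t$ was arbitrary, $u$ vanishes in the strip $-S<t<0$ off the sources. If $s_j<S$, it follows that $c_jG_{t+s_j}(x-x_j)$ is bounded near $(x_j,-s_j)$. Hence $c_j=0$.
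\end{proof}

\begin{corollary}\label{cA}
On a sparse architecture the following hold.

i) A network determines its coefficients.

ii) No network equals a nonconstant entire function $f$ such that $|f(z)|\le C_\varepsilon e^{\varepsilon|z|^2}$ for every $\varepsilon>0$. This excludes all nonconstant polynomials, $\sin x$ and $e^x$.

iii) There is no Gaussian partition of unity.
\end{corollary}

\begin{proof}
For i), apply Theorem \ref{tA} to the difference of two networks, with $g=0$ and arbitrary $S$.

For ii), suppose that $N=f$ on $\R$. By Cauchy's estimate, $f'$ satisfies the same growth condition. Given $S$, put $g(x)=\int f'(x+iy)G_S(y)\,dy$. This function is real and is $O(e^{\varepsilon x^2})$ for every $\varepsilon>0$. The density $G_S(y')G_S(y)$ is rotation invariant, so the mean value property gives $G_S*g=f'$. As $S$ is arbitrary, all $c_j$ vanish and $f$ is constant.

Part iii) follows from ii) with $f(x)=x$.
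\end{proof}

Part i) also identifies the weights and centres. Suppose that two networks are equal and that both counting functions are bounded by one function $\nu_0$ satisfying (\ref{sparse}). The union of their architectures is sparse, so the two networks have the same nonzero terms.

\section{Exact Neural Network Representations}

We shall split a fine set into layers of increasing density and give each layer its own weight. Each layer then removes the low frequencies of the error left by the preceding layers.

\begin{convention}
For $h>0$, the intervals $I_i=[ih,(i+1)h)$, $i\in\mathbb Z$, are called \emph{$h$-cells}. For a real measure $\mu$ on $\R$ put
\[
\|\mu\|_{(h)}=h^{-1}\sup_i|\mu|(I_i).
\]
A bounded function $f$ is identified with $f\,dx$, so $\|f\|_{(h)}\le\|f\|_\infty$. We use $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$. The \emph{spectrum} of a tempered distribution is the support of its Fourier transform. We write $\mu\sim_\omega\mu'$ if the spectrum of $\mu-\mu'$ misses $(-\omega,\omega)$.
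\end{convention}

The first lemma is a standard device of irregular sampling, compare Feichtinger and Gr\"ochenig \cite{FG}.

\begin{lemma}\label{lneu}
There is an absolute constant $\kappa\in(0,1]$ with the following property. Let $\pi_i$ be a probability measure on the $h$-cell $I_i$, for each $i$. Then there is a linear map $f\mapsto\tilde f$ on $L^\infty(\R)$ such that $\|\tilde f-f\|_\infty\le\frac13\|f\|_\infty$ and
\[
\Pi f:=\sum_i\Bigl(\int_{I_i}\tilde f\Bigr)\pi_i\ \sim_{2\kappa/h}\ f .
\]
\end{lemma}

\begin{proof}
Fix a real Schwartz function $\Phi$ with $\hat\Phi=1$ on $[-2,2]$, and take $\kappa\le1$ with $\kappa\|\Phi'\|_1\le\frac14$. Put $\omega=\kappa/h$, $\Phi_\omega(x)=\omega\Phi(\omega x)$ and
\[
\Delta g=\sum_i\Bigl(\int_{I_i}g\Bigr)\pi_i-g .
\]
The oscillations of $\Phi_\omega(x-\cdot)$ on the cells add up to at most $\omega\|\Phi'\|_1$. Hence $\|\Phi_\omega*\Delta g\|_\infty\le\frac14\|g\|_\infty$. The Neumann series solves $\tilde f+\Phi_\omega*\Delta\tilde f=f$, with the stated bound. Finally,
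\[
\Pi f-f=\Delta\tilde f-\Phi_\omega*\Delta\tilde f\sim_{2\omega}0.\qedhere
\]
\end{proof}

We must allow some cells to be empty. Each empty cell costs a constant factor.

\begin{lemma}\label{lholes}
There is an absolute constant $K_1\ge1$ with the following property. Let $\Lambda\subset\R$ meet all but $n$ of the $h$-cells, and put $\omega=\kappa/h$ and $\Theta=e^{K_1(n+1)}$. Then there are

i) a function $b$ with $0\le b\le1$ and spectrum in $[-\omega/32,\omega/32]$, where $b=1$ if $n=0$,

ii) a nonnegative measure $\beta$ on $\Lambda$ with $\beta\sim_\omega b$ and $\|\beta\|_{(h)}\le2$,

iii) a linear map $Q$ on $L^\infty(\R)$ whose values are measures with $Qf\sim_\omega f$ and $|Qf|\le\Theta\|f\|_\infty\beta$.
\end{lemma}

\begin{proof}
In every cell $I_i$ that meets $\Lambda$ choose $z_i\in\Lambda\cap I_i$. In the other cells let $z_i$ be the midpoint, and call these midpoints $y_1,\dots,y_n$. The function
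\[
\phi(x)=1-\Bigl(\frac{\sin(x/2)}{x/2}\Bigr)^2
\]
has spectrum in $[-1,1]$, vanishes at $0$, and satisfies $c\min(1,x^2)\le\phi(x)\le1$ for some $c>0$. Put
\[
b(x)=\prod_{l=1}^n\phi\Bigl(\frac{\omega(x-y_l)}{32n}\Bigr),
\]
the empty product being $1$. This gives i).

Let $W$ be the union of the left quarters of all cells. From a point of $W$, the $l$-th nearest midpoint is at distance at least $lh/4$. Since $n!\ge(n/e)^n$,
\begin{equation}\label{blow}
b(x)\ge\prod_{l=1}^nc\Bigl(\frac{\kappa l}{128n}\Bigr)^2\ge e^{-Cn},\qquad x\in W,
\end{equation}
with an absolute $C$.

Let $\Pi_1$ be the map of Lemma \ref{lneu} for the uniform distributions on the left quarters, and let $\Pi_2$ be the map for $\pi_i=\delta_{z_i}$. Then $\Pi_1f$ is a function that vanishes off $W$ and is bounded by $\frac{16}3\|f\|_\infty$. Define
\[
\beta=b\,\Pi_21,\qquad Qf=b\,\Pi_2\Bigl(\frac{\Pi_1f}b\Bigr),
\]
where the quotient is $0$ off $W$. Both measures are carried by $\Lambda$, because $b(y_l)=0$. By i), multiplication by $b$ turns $\sim_{2\omega}$ into $\sim_\omega$. Hence $\beta\sim_\omega b$ and $Qf\sim_\omega\Pi_1f\sim_\omega f$.

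The masses of $\Pi_21$ lie in $[\frac23h,\frac43h]$, and those of $\Pi_2F$ have modulus at most $\frac43h\|F\|_\infty$. So $\|\beta\|_{(h)}\le2$, and (\ref{blow}) gives $|Qf|\le\frac{32}3e^{Cn}\|f\|_\infty\beta$.
\end{proof}

We shall also use two simple properties of the heat flow.

\begin{lemma}\label{lheat}
i) There is an absolute $K_2\ge1$ such that, if $\omega=\kappa/h$, $\delta\omega^2\ge1$ and $\mu\sim_\omega0$, then
\[
\|G_\delta*\mu\|_\infty\le K_2e^{-\delta\omega^2/8}\|\mu\|_{(h)} .
\]

ii) If $b$ is bounded with spectrum in $[-\Omega,\Omega]$ and $\delta>0$, then $b=G_\delta*b^*$ for some $b^*$ with $\|b^*\|_\infty\le e^{\delta\Omega^2}\|b\|_\infty$.
\end{lemma}

\begin{proof}
i) Fix a smooth $\psi$ that equals $0$ for $|\xi|\le\frac12$ and $1$ for $|\xi|\ge\frac34$. Put $\alpha=\delta\omega^2$ and define $H$ by $\hat H(\xi)=\psi(\xi)e^{-\alpha\xi^2}$. Then $\|\hat H\|_1+\|\hat H''\|_1\le Ce^{-\alpha/8}$, so $|H(x)|\le Ce^{-\alpha/8}/(1+x^2)$. The assumption on the spectrum gives $G_\delta*\mu=\omega H(\omega\,\cdot)*\mu$. Now sum over the cells, using $\omega h\le1$.

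ii) By Bernstein's inequality, $d^2/dx^2$ has norm at most $\Omega^2$ on the bounded functions with spectrum in $[-\Omega,\Omega]$. On this space, convolution with $G_\delta$ is $\exp(\delta\,d^2/dx^2)$. Take $b^*=\exp(-\delta\,d^2/dx^2)\,b$.
\end{proof}

Square summability of the gaps enters through the following decomposition.

\begin{lemma}\label{lsplit}
Let $X$ be fine, with gaps $\ell_j=x_{j+1}-x_j$. Let $d>0$ and $h_k=6\cdot4^{-k}d$. There is a partition $X=\bigcup_{k\ge0}X_k$ such that the number $n_k$ of $h_k$-cells missing $X_k$ satisfies
\[
\sum_{k\ge0}(n_k+1)h_k^2\le144\Bigl(d^2+\sum_j\ell_j\min(\ell_j,d)\Bigr).
\]
If $d=\max_j\ell_j$, then $n_0=0$.
\end{lemma}

\begin{proof}
Put $d_k=4^{-k}d$ and $U_{-1}=\emptyset$. Let $U_k\supset U_{k-1}$ be a maximal subset of $X$ whose points are at least $d_k$ apart, and put $X_k=U_k\setminus U_{k-1}$. Every point of $X$ is at distance less than $d_k$ from $U_k$. The points of $X$ are isolated, so the $X_k$ partition $X$.

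Consider an $h_k$-cell that meets no interval $(x_j,x_{j+1})$ with $\ell_j>d_k$. Each of its points is at distance less than $\frac32d_k$ from $U_k$. Thus each of its open subintervals of length $3d_k$ meets $U_k$. The cell has length $6d_k$, so it contains two points of $U_k$ less than $3d_k$ apart. These cannot both lie in $U_{k-1}$. Hence the cell meets $X_k$.

A gap of length $\ell>d_k$ meets at most $2+\ell/h_k\le3\ell/d_k$ cells. Therefore
\[
n_kh_k^2\le108\,d_k\sum_{j:\,\ell_j>d_k}\ell_j .
\]
This gives the last assertion. For the first, sum over $k$ and use $\sum_{k:\,d_k<\ell}d_k\le\frac43\min(\ell,d)$ and $\sum_kh_k^2\le39d^2$.
\end{proof}

We come to the representation theorem. The weights in it depend on the centres, but not on the function represented.

\begin{theorem}\label{tB}
Let $X=(x_j)$ be fine and let $0<s<S$. There are numbers $s_j\in(s,S)$, one for each centre, with the following properties.

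i) For every real $g\in L^\infty(\R)$,
\[
(G_S*g)(x)=\sum_jc_jG_{s_j}(x-x_j),\qquad x\in\R,
\]
where the $c_j$ depend linearly on $g$ and
\[
\sup_y\sum_{y\le x_j\le y+1}|c_j|\le C(X,s,S)\|g\|_\infty .
\]
In particular the $c_j$ are admissible, and $g=1$ gives a network equal to $x$.

ii) There are admissible $c_j$, not all zero, with $\sum_jc_jG_{s_j}(x-x_j)=0$ on $\R$.

iii) If $S-s>K_3\Gamma(X)$, where $K_3$ is an absolute constant, then the architecture also carries a Gaussian partition of unity.
\end{theorem}

\begin{proof}
\emph{Choice of the weights.} Take the partition of Lemma \ref{lsplit}, with $d$ to be fixed below. Put $\omega_k=\kappa/h_k$, so that $\omega_{k+1}=4\omega_k$. Let $\Theta_k,b_k,\beta_k,Q_k$ be given by Lemma \ref{lholes} for $X_k$ and $h_k$. Define $\alpha_k\ge1$ and $\delta_k$ by
\begin{equation}\label{alpha}
e^{\alpha_k/32}=12K_2\Theta_k\Theta_{k+1},\qquad\delta_k=\alpha_k/\omega_k^2 .
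\end{equation}
Then $\delta_k\le C(n_k+n_{k+1}+1)h_k^2$ and $h_k^2=16h_{k+1}^2$. By Lemma \ref{lsplit} there is an absolute $K_3$ with
\begin{equation}\label{total}
\sum_k\delta_k\le\frac{K_3}2\Bigl(d^2+\sum_j\ell_j\min(\ell_j,d)\Bigr).
\end{equation}
If $S-s>K_3\Gamma(X)$, take $d=\max\ell_j$. The right side of (\ref{total}) is then less than $S-s$. Otherwise take $d$ so small that the same holds, which is possible by dominated convergence. Put
\[
S_k=s+\sum_{i\ge k}\delta_i\in(s,S),\qquad s_j=S_k\quad\text{for }x_j\in X_k .
\]

All three parts use one recursion. Starting from a bounded function $f_0$, we choose measures $\mu_k$ on $X_k$ and put
\begin{equation}\label{rec}
f_{k+1}=G_{\delta_k}*(f_k-\mu_k).
\end{equation}
Then $G_{S_k}*f_k=G_{S_k}*\mu_k+G_{S_{k+1}}*f_{k+1}$. Suppose that
\begin{equation}\label{conv}
\|f_k\|_\infty\to0,\qquad\sum_k\|\mu_k\|_{(h_k)}<\infty .
\end{equation}
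Summation over $k$ then gives
\begin{equation}\label{exp}
G_{S_0}*f_0=\sum_kG_{S_k}*\mu_k=\sum_jc_jG_{s_j}(\cdot-x_j),
\end{equation}
where $c_j=\mu_k(\{x_j\})$ for $x_j\in X_k$. On any unit interval the $|c_j|$ add up to at most $(1+2h_0)\sum_k\|\mu_k\|_{(h_k)}$. Since $s<s_j<S$, the coefficients are admissible, and the series converges absolutely and locally uniformly.

\emph{Proof of i).} Take $f_0=G_{S-S_0}*g$ and $\mu_k=Q_kf_k$. Then $f_k-\mu_k\sim_{\omega_k}0$ and $\|\mu_k\|_{(h_k)}\le2\Theta_k\|f_k\|_\infty$. By Lemma \ref{lheat} i) and (\ref{alpha}),
\[
\Theta_{k+1}\|f_{k+1}\|_\infty\le3K_2\Theta_{k+1}e^{-\alpha_k/8}\,\Theta_k\|f_k\|_\infty\le\tfrac14\Theta_k\|f_k\|_\infty .
\]
So $\Theta_k\|f_k\|_\infty\le4^{-k}\Theta_0\|g\|_\infty$. This gives (\ref{conv}) and the bound on the coefficients.

\emph{Proof of ii).} Choose $x_i\in X_0$, and start the recursion of part i) at $k=1$ with $f_1=G_{\delta_0}(\cdot-x_i)$. It expands $G_{S_1}*f_1=G_{s_i}(\cdot-x_i)$ in the Gaussians centred on $X\setminus X_0$.

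\emph{Proof of iii).} Here $n_0=0$, so $b_0=1$. Put
\[
f_0=1,\qquad\lambda_0=1,\qquad\lambda_{k+1}=\lambda_ke^{-\alpha_k/16}.
\]
We construct nonnegative $\mu_k$ in such a way that
\begin{equation}\label{inv}
f_k=\lambda_kb_k+g_k,\qquad\|g_k\|_\infty\le\frac{\lambda_k}{2\Theta_k}.
\end{equation}
This holds for $k=0$ with $g_0=0$. Assume it for some $k$.

The spectrum of $b_{k+1}$ lies in $[-\omega_k/8,\omega_k/8]$. By Lemma \ref{lheat} ii) and (\ref{alpha}), we can write $\lambda_{k+1}b_{k+1}=G_{\delta_k}*p_k$ with
\[
\|p_k\|_\infty\le\lambda_{k+1}e^{\alpha_k/64}\le\lambda_ke^{-\alpha_k/32}\le\frac{\lambda_k}{2\Theta_k}.
\]
Define
\[
\mu_k=\lambda_k\beta_k+Q_k(g_k-p_k).
\]
Since $\|g_k-p_k\|_\infty\le\lambda_k/\Theta_k$, Lemma \ref{lholes} gives $0\le\mu_k\le2\lambda_k\beta_k$. It also gives
\[
f_k-p_k-\mu_k\sim_{\omega_k}0,\qquad\|f_k-p_k-\mu_k\|_{(h_k)}\le6\lambda_k .
\]
By (\ref{rec}), $f_{k+1}=\lambda_{k+1}b_{k+1}+g_{k+1}$ with $g_{k+1}=G_{\delta_k}*(f_k-p_k-\mu_k)$. Lemma \ref{lheat} i) and (\ref{alpha}) yield
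\[
\|g_{k+1}\|_\infty\le6K_2e^{-\alpha_k/8}\lambda_k=6K_2e^{-\alpha_k/16}\lambda_{k+1}\le\frac{\lambda_{k+1}}{2\Theta_{k+1}} .
\]
This proves (\ref{inv}) for $k+1$. The $\lambda_k$ decay at least geometrically, so (\ref{conv}) holds. Now (\ref{exp}) is a Gaussian partition of unity.
\end{proof}

The two main theorems combine into an exact criterion.

\begin{theorem}\label{tC}
Let $\nu_0:[0,\infty)\to[0,\infty)$ be nondecreasing. The following are equivalent.

i) $\displaystyle\int_1^\infty\frac{r\,dr}{1+\nu_0(r)}<\infty$.

ii) Some network with $\nu\le\nu_0$ equals $x$ on $\R$.

iii) Some network with $\nu\le\nu_0$ vanishes identically although its coefficients are not all zero.

iv) Some architecture with $\nu\le\nu_0$ carries a Gaussian partition of unity.

\noindent When these hold, the weights in ii) and iii) can be taken in any prescribed open interval of $(0,\infty)$. Those in iv) can be taken bounded away from $0$ and $\infty$.
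\end{theorem}

\begin{proof}
If i) fails, every architecture with $\nu\le\nu_0$ is sparse, and Corollary \ref{cA} excludes ii), iii) and iv). If i) holds, apply Theorem \ref{tB} to the set of Lemma \ref{lfine}. For weights in $(a',a'')$ take $S=1/(2a')^2$ and $s=1/(2a'')^2$. For iv) take $S>s+K_3\Gamma(X)$.
\end{proof}

For regularly placed centres the criterion applies to each individual sequence.

\begin{corollary}\label{cC}
Let $0=x_0<x_1<\cdots$ tend to $\infty$, with $x_{j+1}-x_j$ nonincreasing for large $j$, and put $x_{-j}=-x_j$. Place one neuron at each $x_j$. The weights can be chosen so that $x$ is a network if and only if
\[
\sum_j(x_{j+1}-x_j)^2<\infty .
\]
The same condition decides the existence of a nontrivial null network and of a Gaussian partition of unity. If $x_j=\sqrt j\,(\log j)^{-\gamma}$ for large $j$, it reads $\gamma>\frac12$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{tB}. For large $j$, monotonicity of the gaps gives $x_j\ge\frac j2(x_{j+1}-x_j)$. So if the series diverges, then $\sum(x_j/j)^2=\infty$. By Lemma \ref{lseries} the architecture is then sparse for every choice of weights, and Corollary \ref{cA} applies. In the example the gaps are asymptotic to $\frac12j^{-1/2}(\log j)^{-\gamma}$.
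\end{proof}

\begin{remark}
Adding finitely many points to a fine set makes $\Gamma(X)$ as small as we wish. After this change, the weights of the partition of unity can also be confined to any prescribed interval. An irregular set of centres may be neither sparse nor fine, and our results do not decide such individual sets.
\end{remark}

\section{Second Order Neural Network Approximation}

We return to the operators that prompted the question.

\begin{definition}
A \emph{scheme} on an architecture is a linear map $\mathcal L$ from the uniformly continuous functions on $\R$ to the networks on that architecture. Its operators are
\[
\mathcal L_nf(x)=\mathcal L\bigl[f(\cdot/n)\bigr](nx),\qquad n\in\mathbb N .
\]
\end{definition}

The quasi-interpolation, Kantorovich and quadrature operators $B_n,C_n,D_n$ of \cite{A14} come from schemes with weights $1$ and integer centres. The next theorem shows that the error of order $1/n$ in Remark \ref{rB} is present in every sparse scheme, and that it can be removed on every fine set. We use the second modulus of smoothness
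\[
\omega_2(f,\delta)=\sup_{x\in\R,\ |y|\le\delta}|f(x+y)-2f(x)+f(x-y)| .
\]

\begin{theorem}
i) For every scheme on a sparse architecture there is $c>0$ such that the function $f(x)=x$ satisfies $\|\mathcal L_nf-f\|_\infty\ge c/n$ for all $n$.

ii) Let $X$ be fine and $\varepsilon>0$. There are weights $a_j\in(1,1+\varepsilon)$ and a scheme on $(a_j,x_j)$ whose operators are positive, use only the values $f(k/n)$, and satisfy
\[
\|\mathcal L_nf-f\|_\infty\le3\,\omega_2\Bigl(f,\frac1n\Bigr)
\]
for all uniformly continuous $f$.
\end{theorem}

\begin{proof}
i) By linearity, $\mathcal L_nf(x)-x=\frac1n(\mathcal Lf-f)(nx)$. By Corollary \ref{cA}, $\mathcal Lf\ne f$.

ii) Let $Pf$ be the piecewise linear interpolant of $f$ at the integers, and put $\mathcal Lf=G_{1/4}*Pf$. This map is linear and positive. The derivative of $\mathcal Lf$ is $G_{1/4}*(Pf)'$, and $(Pf)'$ is bounded. Apply Theorem \ref{tB} i) with $S=\frac14$ and $s=\frac14(1+\varepsilon)^{-2}$. It shows that $\mathcal Lf$ is a network on one fixed architecture, with centres $X$ and weights in $(1,1+\varepsilon)$.

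Let $|f-Pf|$ attain its maximum over $[k,k+1]$ at $x$. The second difference of $f$ at $x$, with step $\operatorname{dist}(x,\mathbb Z)$, has modulus at least this maximum. Hence $\|f-Pf\|_\infty\le\omega_2(f,1)$. Moreover,
\[
\|G_{1/4}*f-f\|_\infty\le\frac{\omega_2(f,1)}2\int_\R(1+|y|)^2G_{1/4}(y)\,dy
=\Bigl(\frac34+\frac1{\sqrt\pi}\Bigr)\omega_2(f,1).
\]
Thus $\|\mathcal Lf-f\|_\infty\le3\omega_2(f,1)$. It remains to apply this to $f(\cdot/n)$.
\end{proof}

\end{document}
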